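# A short convergence proof of the special shift splitting iteration method for absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu and Li proposed a special shift splitting (SS) iteration method for the absolute value equation (AVE) $Ax-|x|=b$. Their main theorem states that its iteration matrix has spectral radius less than one, and that the method converges, for every shift $\alpha>0$. Their hypothesis amounts to $A$ being symmetric with smallest eigenvalue $\sigma>1$. Under this hypothesis, we prove the theorem from one telescoping inequality. The proof gives the spectral bound for every fixed sign matrix. It also gives global convergence, both when the sign matrix is that of the solution and when the absolute values are evaluated exactly. As a supplement, the variant that takes its signs from the previous iterate is shown to converge if, in addition, $\alpha+\sigma>2$.

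**Keywords:** absolute value equation; shift splitting method; convergence; energy estimate

**Mathematics Subject Classification:** 65F10, 65H10

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

with data $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value being taken entrywise. It is closely tied to the linear complementarity problem, and Mangasarian and Meyer [1] showed that it has exactly one solution when $\|A^{-1}\|<1$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Solution methods are surveyed in [2].

Put $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, so that $D(x)x=|x|$. With $y=|x|$, the AVE (1.1) becomes

$$\begin{bmatrix}A&-I\\-\hat D&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat D=D(x). \tag{1.2}$$

Ke and Ma [3] based their SOR-like method on this form. For positive definite linear systems, Bai, Yin and Su [4] introduced the shift splitting $A=\frac12(\alpha I+A)-\frac12(\alpha I-A)$. Wu and Li [5] applied a block version of this splitting to (1.2) and obtained the special SS iteration method. Shift splittings for generalized AVEs are studied in [6, 7].

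The main theorem of Wu and Li [5, Theorem 2.1] asserts convergence for every $\alpha>0$ when $A$ is symmetric positive definite and satisfies a unique solvability condition. Its proof, the only one we know of, analyses the eigenvalues of the iteration matrix with $\hat D$ held fixed, and rests on six lemmas. Chen, Yu and Han [8, Remark 3.1] pointed out, for the SOR-like method, that such a spectral bound does not by itself give convergence when the signs of the iterates change.

In this paper, we estimate the errors directly. The tool is the identity

$$\|\alpha e+r\|^2-\|\alpha e-r\|^2=4\alpha\, e^Tr, \tag{1.3}$$

whose use in splitting methods is classical: it underlies Kellogg's lemma [9] and the analysis of the Peaceman–Rachford method by Lions and Mercier [10]. We observe that, after one extra term is added, it telescopes along the special SS iteration.

Section 2 recalls the method and contains the whole proof of the theorem. Section 3, which that proof does not need, treats a variant with lagged signs under an additional restriction on $\alpha$. Section 4 concludes.

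## 2. The special SS iteration method

**The special SS iteration method** [5]: Fix $\alpha>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,2,\dots$, solve

$$\begin{bmatrix}\alpha I+A&-I\\-\hat D&2I\end{bmatrix}\begin{bmatrix}x^{(k+1)}\\y^{(k+1)}\end{bmatrix}=\begin{bmatrix}\alpha I-A&I\\\hat D&0\end{bmatrix}\begin{bmatrix}x^{(k)}\\y^{(k)}\end{bmatrix}+2\begin{bmatrix}b\\0\end{bmatrix}. \tag{2.1}$$

For a fixed $\hat D$, the iteration matrix is

$$M_\alpha=\begin{bmatrix}\alpha I+A&-I\\-\hat D&2I\end{bmatrix}^{-1}\begin{bmatrix}\alpha I-A&I\\\hat D&0\end{bmatrix}.$$

The point at which $\hat D$ is evaluated in (2.1) is not specified in [5]. The convergence analysis there treats $\hat D$ as one fixed matrix. In (1.2) and in the SOR-like method, on the other hand, a product $\hat Dx$ stands for $|x|$. To cover both readings, we write the rows of (2.1) as

$$\begin{cases}\alpha\big(x^{(k+1)}-x^{(k)}\big)+\big(Ax^{(k+1)}-y^{(k+1)}\big)+\big(Ax^{(k)}-y^{(k)}\big)=2b,\\[2pt] 2y^{(k+1)}=\varphi(x^{(k+1)})+\varphi(x^{(k)}),\end{cases} \tag{2.2}$$

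where $\varphi(x)=\hat Dx$ or $\varphi(x)=|x|$. Both maps are nonexpansive, that is, $\|\varphi(u)-\varphi(v)\|\le\|u-v\|$ for all $u,v\in\mathbb R^n$.

**Lemma 2.1.** *Let $\alpha>0$, let $\varphi:\mathbb R^n\to\mathbb R^n$ be nonexpansive, and suppose that $x^TAx\ge\sigma\|x\|^2$ for all $x\in\mathbb R^n$, where $\sigma>1$. Then $Ax-\varphi(x)=b$ has a unique solution $x^*$. For any initial vectors, (2.2) determines a unique sequence, and this sequence converges to $(x^*,\varphi(x^*))$.*

*Proof.* Eliminating $y^{(k+1)}$ from (2.2) leaves an equation $(\alpha I+A)x-\frac12\varphi(x)=c$ for $x=x^{(k+1)}$, with $c$ known. By the Cauchy–Schwarz inequality, $A^{-1}$ and $(\alpha I+A)^{-1}$ exist and have norm at most $1/\sigma<1$. Hence the maps

$$x\mapsto A^{-1}(\varphi(x)+b)\quad\text{and}\quad x\mapsto(\alpha I+A)^{-1}\big(\tfrac12\varphi(x)+c\big)$$

are contractions, so $x^*$ and the iterates exist and are unique.

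Let $e_k=x^{(k)}-x^*$, $f_k=y^{(k)}-\varphi(x^*)$ and $r_k=Ae_k-f_k$. For $k\ge1$, the two rows of (2.2) give

$$\alpha e_{k+1}+r_{k+1}=\alpha e_k-r_k,\qquad 2\|f_k\|\le\|e_k\|+\|e_{k-1}\|. \tag{2.3}$$

The second relation yields

$$4e_k^Tr_k\ge4\sigma\|e_k\|^2-2\|e_k\|\big(\|e_k\|+\|e_{k-1}\|\big)\ge(4\sigma-3)\|e_k\|^2-\|e_{k-1}\|^2.$$

Put $E_k=\|\alpha e_k+r_k\|^2+\alpha\|e_{k-1}\|^2$. By the first relation in (2.3) and the identity (1.3),

$$E_k-E_{k+1}=\alpha\big(4e_k^Tr_k+\|e_{k-1}\|^2-\|e_k\|^2\big)\ge4\alpha(\sigma-1)\|e_k\|^2. \tag{2.4}$$

Since $E_k\ge0$, summing (2.4) gives $\sum_k\|e_k\|^2<\infty$. Thus $e_k\to0$, and $f_k\to0$ by (2.3). □

We now state the theorem of Wu and Li with their hypothesis. They also write it with $A+I-2D$ in place of $A-I+2D$, which describes the same family of matrices (replace $D$ by $I-D$).

**Theorem 2.1.** *Let $A$ be symmetric positive definite, and let $A-I+2D$ be nonsingular for every $D=\operatorname{diag}(d_i)$ with $0\le d_i\le1$. Then the following hold for every $\alpha>0$.*

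*(i) For every diagonal matrix $\hat D$ with entries in $[-1,1]$, in particular for every sign matrix, $M_\alpha$ is well defined and $\rho(M_\alpha)<1$.*

*(ii) The AVE (1.1) has a unique solution $x^*$. From any initial vectors, the special SS iteration (2.1) converges to $(x^*,|x^*|)$, both when each product $\hat Dx$ is evaluated as $|x|$ and when $\hat D$ is the fixed matrix $D(x^*)$.*

*Proof.* Taking $D=\frac{1-t}{2}I$ shows that $A-tI$ is nonsingular for $0\le t\le1$. So the smallest eigenvalue $\sigma$ of $A$ exceeds $1$, and Lemma 2.1 applies.

(i) Take $\varphi(x)=\hat Dx$ and $b=0$. Each step is uniquely solvable, so the matrix on the left of (2.1) is nonsingular. Moreover, $M_\alpha^kz\to0$ for every $z\in\mathbb R^{2n}$. Hence $M_\alpha^k\to0$, that is, $\rho(M_\alpha)<1$.

(ii) Take $\varphi(x)=|x|$ to obtain $x^*$ and the first convergence statement. For the second, take $\varphi(x)=D(x^*)x$ and note that $\varphi(x^*)=|x^*|$, so that $x^*$ also solves $Ax-\varphi(x)=b$. □

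For symmetric $A$, the hypothesis of Theorem 2.1 is in fact equivalent to $\sigma>1$, since $\sigma>1$ makes every $A-I+2D$ positive definite.

Let us compare the two proofs. The one in [5] uses a quoted solvability criterion, two block factorizations, the exclusion of the eigenvalues $\pm1$, and a separate treatment of eigenvectors with a zero block through a quoted norm bound. It then applies a root criterion to a quadratic equation for the eigenvalues. Here all of these steps are replaced by the contraction principle and inequality (2.4). The same inequality controls the nonlinear iteration, whose signs may change from step to step.

## 3. The iteration with lagged signs

An implementation may instead put $\hat D=D_k:=D(x^{(k)})$ in both matrices of (2.1) at step $k$, so that every step is a linear solve. This scheme is nonstationary and is not of the form (2.2). Neither the fixed-matrix argument of [5] nor Lemma 2.1 gives its convergence. We record what a second telescoping argument gives. It uses the potential $F$ below, which appears in the work of Noor et al. [11].

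**Theorem 3.1.** *Let $A$ be symmetric with smallest eigenvalue $\sigma>1$, and let $\alpha>0$ satisfy $\alpha+\sigma>2$. Then, from any initial vectors, the iteration (2.1) with $\hat D=D_k$ at step $k$ converges to $(x^*,|x^*|)$, where $x^*$ is the solution of the AVE (1.1).*

*Proof.* The steps are well defined by Theorem 2.1(i). Put

$$g(x)=Ax-|x|-b,\qquad F(x)=x^TAx-x^T|x|-2b^Tx,$$

and let $d_k=x^{(k+1)}-x^{(k)}$ and $r_k=Ax^{(k)}-y^{(k)}-b$. Since $\sigma>1$, the function $F$ is bounded below. The second row of (2.1) reads $y^{(k+1)}=|x^{(k)}|+\frac12D_kd_k$, so the iteration gives

$$r_k=-(r_{k+1}+\alpha d_k),\qquad r_{k+1}=g(x^{(k)})+\big(A-\tfrac12D_k\big)d_k. \tag{3.1}$$

For real $s,t$ we have $t|t|\ge\operatorname{sign}(s)\,t^2-2(t-s)^2$. This is clear if $st>0$, and otherwise it follows from $|t|\le|t-s|$. Apply it to the entries of $x^{(k)}$ and $x^{(k+1)}$, and then use both relations in (3.1):

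$$\begin{aligned}F(x^{(k+1)})-F(x^{(k)})&\le2d_k^Tg(x^{(k)})+d_k^T(A-D_k)d_k+2\|d_k\|^2\\&=2d_k^Tr_{k+1}-d_k^TAd_k+2\|d_k\|^2\\&\le\frac{\|r_k\|^2-\|r_{k+1}\|^2}{\alpha}-(\alpha+\sigma-2)\|d_k\|^2.\end{aligned}$$

Summing over $k$ shows that $d_k\to0$. By (3.1) and the Lipschitz continuity of $g$, the three sequences

$$r_{k+1}+r_k,\qquad r_{k+1}-g(x^{(k)}),\qquad g(x^{(k)})-g(x^{(k-1)})$$

tend to zero, and hence $g(x^{(k)})\to0$. Since $\|g(x)\|\ge(\sigma-1)\|x-x^*\|$, we obtain $x^{(k)}\to x^*$. Finally, $y^{(k+1)}=|x^{(k)}|+\frac12D_kd_k\to|x^*|$. □

The condition $\alpha+\sigma>2$ holds for every $\alpha\ge1$, and for every $\alpha>0$ when $\sigma\ge2$.

## 4. Conclusions

For symmetric $A$ with smallest eigenvalue $\sigma>1$ and for every $\alpha>0$, the convergence theorem of Wu and Li follows from the single estimate (2.4). The estimate gives $\rho(M_\alpha)<1$ for every fixed sign matrix, as well as convergence of the iteration with $\hat D=D(x^*)$ or with exact absolute values. For the variant with lagged signs, we have proved convergence only when $\alpha+\sigma>2$. We do not know whether that variant always converges when $\alpha+\sigma\le2$.

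## References

1. O. L. Mangasarian, R. R. Meyer, *Absolute value equations*, Linear Algebra Appl., **419** (2006), 359–367.
2. M. Hladík, H. Moosaei, F. Hashemi, et al., *An overview of absolute value equations: from theory to solution methods and challenges*, arXiv:2404.06319.
3. Y. F. Ke, C. F. Ma, *SOR-like iteration method for solving absolute value equations*, Appl. Math. Comput., **311** (2017), 195–202.
4. Z. Z. Bai, J. F. Yin, Y. F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., **24** (2006), 539–552.
5. S. L. Wu, C. X. Li, *A special shift splitting iteration method for absolute value equation*, AIMS Mathematics, **5** (2020), 5171–5183.
6. C. X. Li, S. L. Wu, *A shift splitting iteration method for generalized absolute value equations*, Comput. Methods Appl. Math., doi:10.1515/cmam-2020-0004.
7. X. Li, X. X. Yin, *A new modified Newton-type iteration method for solving generalized absolute value equations*, arXiv:2103.09452.
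8. C. Chen, D. Yu, D. Han, *Optimal parameter for the SOR-like iteration method on solving the system of absolute value equations*, arXiv:2001.05781, version of March 2021.
9. R. B. Kellogg, *Another alternating-direction-implicit method*, J. Soc. Indust. Appl. Math., **11** (1963), 976–979.
10. P. L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.
11. M. A. Noor, J. Iqbal, K. I. Noor, et al., *On an iterative method for solving absolute value equations*, Optim. Lett., **6** (2012), 1027–1033.
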